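# The Exact Loss of Online Learning with an Almost Perfect Expert

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized forecaster predicts a sequence over $d$ choices with the help of $n$ experts, one of which errs at most $b$ times. Brânzei and Peres estimated the minimax expected number of mistakes within an additive $O(b)$ when $b$ is at most a small multiple of $\log n$. We determine it exactly for all $d\ge2$ and all $b\le c\log_2 n$, where $c>0$ is an absolute constant. The value does not depend on $d$. It equals an explicit binomial sum minus an arithmetic correction, which is at most $1/n$ and usually zero. For arbitrary $n$ and $b$, an efficient forecaster guarantees the same binomial sum, and this guarantee is optimal within $O(\sqrt{b/\log n})$.

## 1 Introduction

Consider a forecaster who must announce each evening which of $d$ kinds of weather the next day will bring. He first hears from $n$ experts, and he may randomize his answer. An adversary controls both the advice and the weather, subject to one promise: some expert will be wrong at most $b$ times in total. Let $\ell_d(n,b)$ be the smallest expected number of mistakes that the forecaster can guarantee.

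The problem goes back to the early work on combining expert advice [LW94, Vov90, CFH+97]. Its natural scale is set by the quantities
$$B(t,b)=\sum_{j=0}^b\binom tj,\qquad w_t=\frac{nB(t,b)}{2^t},\qquad D=\max\{t:w_t\ge1\}.$$
For binary prediction, the deterministic binomial weights algorithm makes at most $D=\Theta(b+\log n)$ mistakes [CFHW96]. Abernethy, Langford and Warmuth [ALW06] showed that randomization halves the optimal deterministic loss, up to an additive constant, when $n$ is large enough in terms of $b$.

Brânzei and Peres [BP19] treated any number of choices. For $b\ge1$ up to a small multiple of $\log n$, their upper and lower bounds give
$$\ell_d(n,b)=\log_4n+b\log_4\big((\log_2n)/b\big)+O(b).$$
They also computed $\ell_d(n,0)$. Later, Filmus, Hanneke, Mehalel and Moran [FHMM23] proved that $\ell_2(n,b)\le D/2+O(\sqrt D)$ for all $n\ge2$ and $b\ge0$, and computed $\ell_2(2,b)$. To our knowledge, the cases $b=0$ and $n\le2$ are the only ones with a known formula.

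### 1.1 Our Results

The main term of our formula is
$$F(n,b)=\frac12\sum_{t\ge0}\min\{1,w_t\}-1=\frac{D-1}2+\frac n{2^{D+1}}\sum_{j=0}^b(b+1-j)\binom{D+1}j .$$

The correction term records divisibility constraints in the first $b$ rounds. Let $q=\max\{t:w_t\ge2/3\}$. For $1\le t\le b$, put
$$\gamma_t=\gcd\left\{\tbinom{q-t}i:b-t<i\le b\right\},\qquad \Lambda_t=nB(q-t,b)+\gamma_t\mathbb Z .$$
Start a random walk at $Y_0=nB(q,b)$. Set $Y_t=Y_{t-1}/2$ if this number lies in $\Lambda_t$. Otherwise set $Y_t=(Y_{t-1}\pm\gamma_t)/2$ with a fair random sign. Define
$$\Delta(n,b)=\frac12\Big(\min\{1,w_q\}-\mathbb E\min\{1,Y_b/2^{q-b}\}\Big).$$

**Theorem 1 (Exact Loss).** *There is an absolute constant $c>0$ such that, for all $n\ge1$, $0\le b\le c\log_2n$ and $d\ge2$,*
$$\ell_d(n,b)=F(n,b)-\Delta(n,b).$$
*Moreover $0\le\Delta(n,b)\le1/n$, and $\Delta(n,b)=0$ unless $|n-2^q/B(q,b)|<2$.*

This settles the regime $b=o(\log n)$ of [BP19] for all large $n$, with no error term. It also shows that extra choices give the adversary no advantage there. The constant $c$ produced by our proof is very small, and we have not optimized it.

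The proof works with general positions of the game. A state $x=(x_0,x_1,\dots)$ lists the number $x_i$ of experts that can still afford at least $i$ errors. Section 2 extends $\ell_d$ and $F$ to states.

**Theorem 2 (Upper Bound).** *For every nonzero state $x$ and every $d\ge2$, we have $\ell_d(x)\le F(x)$. An efficient forecaster achieves this bound.*

**Theorem 3 (Steep States).** *There is an absolute constant $\lambda$ such that $\ell_d(x)=F(x)$ for every $d\ge2$ and every nonzero state with $x_i\ge\lambda x_{i+1}$ for all $i\ge0$.*

Outside the range of Theorem 1, the formula remains a good approximation.

**Theorem 4 (Any Number of Mistakes).** *There is an absolute constant $K$ such that, for all $n\ge2$, $b\ge0$ and $d\ge2$,*
$$F(n,b)-K\sqrt{b/\ln n}\le\ell_d(n,b)\le F(n,b),\qquad \Big|\ell_d(n,b)-\frac D2\Big|\le K\Big(1+\sqrt{b/\ln n}\Big).$$

The second estimate improves the error $O(\sqrt D)$ of [FHMM23] by a factor of order $\sqrt{\log n}$ for every $b$. It is also two-sided and holds for every $d$.

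### 1.2 Further Related Work

For $d=2$, the minimax loss is half the supremum of the expected depth of a tree whose branches all respect the promise [FHMM23]. The binary case of Theorem 2 follows quickly from this and a union bound, of the kind used for maxima of dependent random variables in [LR76]. Our contributions are the multiclass inequality, the correction term, and the matching adversary. To turn a potential into a forecaster, we use the Abstract Theorem of [BP19].

Our adversary borrows from work on the Rényi–Ulam liar game. The weights and their conservation law are due to Berlekamp [Ber68]. Spencer [Spe92] solved that game for a fixed number of lies and sufficiently many questions. From his solution we take the greatest common divisors that govern the opening, and the use of players with no lies left as small change. Ellis, Ponomarenko and Yan [EPY05] studied the variant in which someone must survive. Ellis and Nyman [EN09] gave asymptotically optimal strategies that serve both variants for a bounded number of lies. Alternating splits, which we use in an endgame, appear in [SW92, CE10].

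We need one strategy that is exact for both variants at once, while the number of lies grows linearly with the length of the game. The main step toward it is Lemma 5.

## 2 Preliminaries

In each round the experts announce choices in $[d]$, the forecaster picks a probability vector $p$, and the adversary reveals the correct choice $j$. The forecaster loses $1-p_j$. The game may last any finite number of rounds.

The *budget* $r_e$ of expert $e$ is the number of further errors it can afford. The expert *survives* while $r_e\ge0$, and the adversary must keep at least one survivor. Sums over $e$ run over survivors. We write $u_+=\max\{u,0\}$, and $X_s$ denotes a binomial random variable with parameters $s$ and $1/2$.

**Definition 1 (State).** The *state* is $x=(x_0,x_1,\dots)$, where $x_i$ counts the experts with budget at least $i$. The minimax loss from $x$ is $\ell_d(x)$. Given the advice, $x^j$ is the next state if choice $j$ is correct. The choice $j$ is *feasible* if $x^j\ne0$.

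In the notation of [BP19], $x_i=k_0+\dots+k_{b-i}$. The initial state has $x_0=\dots=x_b=n$.

**Definition 2 (Split).** A *split* of $x$ is a pair of integer vectors $x',x''$ such that, for all $i\ge0$,
$$x_i'+x_i''=x_i+x_{i+1}\qquad\text{and}\qquad x_i',x_i''\ge x_{i+1}.\tag{1}$$

Splits are exactly the pairs of successors under binary advice. Indeed, suppose that $m_i$ of the $x_i-x_{i+1}$ experts with budget $i$ vote for choice 1 and the others vote for choice 2. Then $x_i'=x_{i+1}+m_i$ and $x_i''=x_i-m_i$.

**Definition 3 (Weight).** For $s\ge0$, let
$$W_s(x)=\sum_{i\ge0}x_i\binom si,\qquad w_s(x)=\frac{W_s(x)}{2^s}=\sum_e\Pr(X_s\le r_e),\qquad F(x)=\frac12\sum_{s\ge0}\min\{1,w_s(x)\}-1 .$$
The state is *$s$-balanced* if $w_s(x)\ge1\ge w_{s+1}(x)$.

By Pascal's rule, every split satisfies
$$W_s(x)=W_{s-1}(x')+W_{s-1}(x'').\tag{2}$$
Every nonzero state is $s$-balanced for some $s$, and we may take $s\ge1$ unless $x=(1,0,0,\dots)$. The function $F$ is nondecreasing in $x$. It vanishes at $(1,0,0,\dots)$, so it is nonnegative on all nonzero states.

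**Example.** For $n=3$ and $b=1$, the initial state is $(3,3)$. It is $3$-balanced and has $F=17/8$. Setting two experts against the third gives the split $(3,2),(3,1)$. For $s=4$, identity (2) reads $15=9+6$.

Throughout, $\lambda=2^g$, where $g$ is a sufficiently large absolute integer constant. A nonzero vector is *steep* if $x_i\ge\lambda x_{i+1}$ for all $i\ge0$. The constant $c$ is chosen sufficiently small after $g$.

## 3 Properties of the Optimal Loss

We use the following case of the Exact Algorithm theorem of Brânzei and Peres.

**Lemma 1** ([BP19], Theorem 5 of the arXiv version). *If some expert has positive budget, then*
$$\ell_d(x)=\max\Big\{\frac{a-1}a+\frac1a\sum_{j\in A}\ell_d(x^j)\Big\},$$
*where the maximum is over sets $A\subseteq[d]$ of size $a\ge2$ and over advice in which every expert votes in $A$.*

An *advice rule* assigns binary advice to each history, possibly at random. We always run such a rule with the correct choices given by independent fair coins. The expected number of survivors after $t$ rounds is then $w_t(x)$, whatever the rule. The next lemma is the usual coin-flipping bound, as in [BP19, FHMM23].

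**Lemma 2.** *Run an advice rule from $x$, and let $P_t$ be the probability that some expert survives $t$ rounds. Then $\ell_d(x)\ge\frac12\sum_{t\ge0}P_t-1$.*

*Proof.* Let $T$ be the round in which the last expert is eliminated, so that $\mathbb ET=\sum_tP_t<\infty$. Any forecaster loses at least $1/2$ in conditional expectation in each round. His expected loss over $T$ rounds is therefore at least $\mathbb ET/2$. The first $T-1$ rounds form a legal game, and round $T$ costs at most $1$. ∎

The function $F$ is a minimum of functions that are additive over the experts.

**Lemma 3.** *For $m\ge0$, let $F_m(x)=\frac m2-1+\sum_e\mathbb E(r_e+1-X_m)_+$. Then $F(x)\le F_m(x)$, with equality if $x$ is $(m-1)$-balanced.*

*Proof.* We have $\mathbb E(r+1-X_t)_+-\mathbb E(r+1-X_{t+1})_+=\frac12\Pr(X_t\le r)$. Summing over $t\ge m$ gives
$$F_m(x)=\frac12\Big(m+\sum_{t\ge m}w_t(x)\Big)-1.$$
Both claims follow, since $w_t(x)$ is nonincreasing in $t$. ∎

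Taking $m=D+1$ shows that the two expressions for $F(n,b)$ in Section 1.1 agree.

We turn to the correction term. Suppose $1\le b\le c\log_2n$, so that $n\ge2^{1/c}$ is large. Put $V=B(q,b)$ and $t_0=3\lambda b$. For $t\le2\log_2n$ we have $B(t,b)\le(2\mathrm e\log_2n/b)^b\le n^{0.1}$. It follows that
$$\lfloor\log_2n\rfloor\le q\le2\log_2n,\qquad V\le n^{0.1},\qquad 2^{t_0}\le n^{0.1}.\tag{3}$$
The ratio $w_{t+1}/w_t=\frac12\big(1+B(t,b-1)/B(t,b)\big)$ lies in $[0.5,0.51]$ for $t\ge q-1$, because $B(t,b-1)/B(t,b)\le b/(t-b+1)$. Hence
$$w_t>1.3\ \ (t<q),\qquad w_q<4/3,\qquad w_t<2/3\ \ (t>q).\tag{4}$$

Set $\gamma_0=0$ and $\Lambda_0=\{Y_0\}$. Pascal's rule shows that $\gamma_t$ divides $\gamma_{t-1}$, and that $B(q-t+1,b)\equiv2B(q-t,b)\pmod{\gamma_t}$. So for $y\in\Lambda_{t-1}$, the number $y/2$ is either a point of $\Lambda_t$ or the midpoint of two consecutive points. The walk can therefore be started at time $t$ from any $y\in\Lambda_t$, and at each later time $u$ it lies in $\Lambda_u$. For this starting point, define
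$$\psi_t(y)=\mathbb E\min\{1,Y_b/2^{q-b}\},\qquad \Delta_t(y)=\tfrac12\big(\min\{1,y/2^{q-t}\}-\psi_t(y)\big).$$
Thus $\Delta(n,b)=\Delta_0(Y_0)$ and $\Delta_b=0$.

**Lemma 4.** *Let $1\le b\le c\log_2n$.*

1. *If $x$ is reached from the initial state in $t\le b$ rounds, then $W_{q-t}(x)\in\Lambda_t$.*
2. *If $y',y''\in\Lambda_t$ and $y'+y''\in\Lambda_{t-1}$, then $\psi_t(y')+\psi_t(y'')\le2\psi_{t-1}(y'+y'')$.*
3. *We have $0\le\Delta_t(y)\le1/n$. If $|n-2^q/V|\ge2$, then $\Delta(n,b)=0$.*

*Proof.* Part 1 holds because $x_i=n$ for $i\le b-t$, while the remaining coefficients $\binom{q-t}i$ with $i\le b$ are multiples of $\gamma_t$.

For part 2, let $\bar\psi_t$ be the piecewise linear interpolation of $\psi_t$. The definition of the walk says that $\psi_{t-1}(y)=\bar\psi_t(y/2)$. Since $\bar\psi_b$ is concave, every $\bar\psi_t$ with $t\ge1$ is concave, and the inequality follows.

For part 3, note that $Z_t=Y_t/2^{q-t}$ is a martingale whose step at time $t$ has size at most $\gamma_t2^{t-1-q}$. Also
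$$\gamma_t\le\binom{q-t}{b-t+1}\le\binom{q-t+1}{b-t+1}\le(b/q)^{t-1}V.$$
Since $4b\le q$, the total movement of $Z$ is at most $2V/2^q=2w_q/n$. Jensen's inequality gives $\Delta_t(y)\ge0$. By (4),
$$2\Delta_t(y)\le\mathbb E(Z_t-Z_b)_+=\tfrac12\mathbb E|Z_t-Z_b|\le w_q/n\le 2/n .$$
If $|n-2^q/V|\ge2$, then $|Z_0-1|\ge2V/2^q$. The martingale then stays weakly on one side of $1$, where $\min\{1,\cdot\}$ is affine, so $\Delta(n,b)=0$. ∎

## 4 Lower Bound

Every advice rule has $P_t\le\min\{1,w_t(x)\}$. We first show that from a steep state, a single rule attains equality for all $t$. We then steer the initial state to steep states.

Let $x$ be steep and $S$-balanced. Consider the complete binary tree of depth $S$, where a node at depth $S-s$ has *height* $s$. Define the mean profiles by
$$\mu^S=x,\qquad\mu_i^{s-1}=(\mu_i^s+\mu_{i+1}^s)/2.$$
They are steep, and $w_{s+j}(\mu^s)=w_{S+j}(x)$ for $j\ge0$. In particular, $2^s\le W_s(\mu^s)\le\mu_0^s(1+1/\lambda)^s$ and $\mu_0^s\le W_{s+1}(\mu^s)\le2^{s+1}$. Therefore
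$$\mu_0^s\ge1.99^s,\qquad\mu_i^s\le2^{s+1}\lambda^{-i}.\tag{5}$$

We start by choosing the advice of the experts with positive budget. This determines the coordinates $z_1,z_2,\dots$ of the state at every node. Call a node *crowded* if $z_1\ge2$.

The difficulty is that an expert who is right unusually often can come to hold most of the weight. We respond by tilting the other votes against such experts. On branches where one of them keeps being right, the other positive budgets then run out early.

**Lemma 5.** *The advice of the experts with positive budget can be chosen so that every node that is crowded, or has a crowded parent, satisfies*
$$s\ge g/2-1,\qquad z_i=0\ \ (i>s/9),\qquad z_i\le(1+0.96^s)\mu_i^s+5s\ \ (i\ge1),\tag{6}$$
*where $s$ is its height.*

*Proof.* If $x_1\le1$, no node is crowded. So assume $x_1\ge2$, which gives $S\ge g$ by (5). Each branch has two phases.

*First phase.* Each node carries a multiplier $M>0$, equal to $1$ at the root. The node is *active* if $M\mu_1^s>1$. The phase consists of the root and the children of its active nodes.

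Call an index $i$ *high* at height $s$ if $i\ge s/80$. By (5), high indices have $\mu_i^s\le1/2$ whenever $s\ge2$. Put
$$H=(2/3)^s\sum_{i\ge s/80}2^{40i}z_i .$$
We maintain three invariants:

- (a) $s\ge g-2$;
- (b) $M(1+H)\le\prod_{u>s}(1+0.95^u)$;
- (c) $z_i\le M\mu_i^s+(2s-20i)_+$ for all $i\ge1$.

They hold at the root, where $H=0$ because the high coordinates are integers at most $1/2$. As $g$ is large, (a) and (b) imply $M(1+H)\le1+0.96^s\le2$.

Consider an active node. From $1<M\mu_1^s\le2^{s+2-g}$ we get $s\ge g-1$, so its children satisfy (a). We also have
$$z_i=0\quad\text{for }i\ge s/20.\tag{7}$$
Otherwise $H\ge(8/3)^s\ge2^s$, so $M\le2^{1-s}$ and $M\mu_1^s\le4/\lambda<1$.

For each $i\ge1$, we let $\lfloor\pi_i(z_i-z_{i+1})\rfloor$ experts of budget $i$ vote for choice 1, and the rest for choice 2. For high $i$, take $\pi_i=1/2$. This already determines
$$h'=(2/3)^{s-1}\sum_{i\ge s/80}2^{40i}z_i'$$
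and the corresponding quantity $h''$ for the second child. By (1), each is at most $\frac32H$, and their sum is at most $\frac32(1+2^{-40})H\le2H$. Hence there is $\alpha\in[-\frac12,\frac12]$ with $h'\le(1+\alpha)H$ and $h''\le(1-\alpha)H$. Set
$$\delta=\frac{\alpha H}{1+H},\qquad M'=(1-\delta)M,\qquad M''=(1+\delta)M .$$
Then $1+h'\le(1+\delta)(1+H)$ and $1+h''\le(1-\delta)(1+H)$, so
$$M'(1+h')\le M(1+H),\qquad M''(1+h'')\le M(1+H).\tag{8}$$

For the remaining indices, take
$$\pi_i=\frac12-\frac\delta2\cdot\frac{\mu_i^s+\mu_{i+1}^s}{\mu_i^s-\mu_{i+1}^s},$$
or $\pi_i=1/2$ if $\mu_i^s=0$. Steepness gives $\pi_i\in[0.2,0.8]$. For these indices,
$$M\big(\pi_i\mu_i^s+(1-\pi_i)\mu_{i+1}^s\big)=M'\mu_i^{s-1}.\tag{9}$$
The same identity holds with $1-\pi_i$ and $M''$ in place of $\pi_i$ and $M'$. For high $i$, the left side of (9) is at most $1$.

We check (c) and (b) for the first child; the argument for the second is the same. If $i\ge s/20$, then $z_i'=0$ by (7). If $i<s/20$, then $2s-20(i+1)>0$, and
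$$\begin{aligned}z_i'&\le\pi_iz_i+(1-\pi_i)z_{i+1}+1\\&\le M'\mu_i^{s-1}+2s-20i-20(1-\pi_i)+2\\&\le M'\mu_i^{s-1}+2(s-1)-20i .\end{aligned}$$
This is (c).

At most one index $i$ is high for the child but not for the parent. Since $M'\le3$, (c) gives $z_i'\le2s$ for that index. Its contribution to the child's potential $H'$ is at most
$$(2/3)^{s-1}2^{s/2}\cdot2s=3s(2\sqrt2/3)^s\le0.95^s .$$
Thus $1+H'\le(1+h')(1+0.95^s)$, and (b) follows from (8).

By the invariants and (7), every node of the first phase satisfies (6).

*Second phase.* Consider the first inactive node on a branch, and let $s_1\ge g-2$ be its height. It has $z_1\le2s_1+1$ by (c). All its budgets are below $(s_1+1)/20$, by (7) for its parent. From now on, in each round, sort the experts of positive budget by budget and assign them alternately to the two choices.

Give such an expert the mass $2^{r_e}$. Let $Q$ be the sum, over unordered pairs of these experts, of the product of their masses. Let $\Sigma_1,\Sigma_2$ be the total masses on the two sides. Alternation makes $|\Sigma_1-\Sigma_2|$ at most the largest mass, so
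$$2Q-4\Sigma_1\Sigma_2=(\Sigma_1-\Sigma_2)^2-\sum_{e:\,r_e\ge1}4^{r_e}\le0 .$$
Pairs on opposite sides therefore account for at least half of $Q$. Each such pair loses at least half of its product, whichever choice is correct. So after the round, $Q$ is at most $3/4$ of its previous value.

Initially $Q\le(2s_1+1)^22^{(s_1+1)/10}$. Since $(3/4)^{1/2}2^{1/10}<1$ and $s_1$ is large, we have $Q<1$ after $\lfloor s_1/2\rfloor$ rounds, and then $z_1\le1$. A node of this phase that is crowded or has a crowded parent thus has $s\ge s_1/2$. Its coordinates are at most $4s+1\le5s$, and its budgets are below $(2s+1)/20\le s/9$. This proves (6). ∎

Next we use the experts with budget zero to balance every node exactly.

**Lemma 6.** *From every steep state $x$, some advice rule has $P_t=\min\{1,w_t(x)\}$ for all $t\ge0$.*

*Proof.* Take the coordinates $z_1,z_2,\dots$ given by Lemma 5. At a node of height $s$, put
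$$G=2^s-\sum_{i\ge1}z_i\binom s{i-1}.$$
By (1) and Pascal's rule, the value of $G$ at a node is the sum of its values at the children. Leaves are not crowded, by (6), so they have $G=1-z_1\ge0$. Hence $G\ge0$ everywhere.

For any value of $z_0$ we have $W_{s+1}(z)=W_s(z)+2^s-G$. So $z$ is $s$-balanced exactly when its *excess* $\eta=W_s(z)-2^s$ lies in $[0,G]$.

At the root, write $\eta=\kappa G$ with $\kappa\in[0,1]$. Going down the tree, assign to each node an integer $\eta\in\{\lfloor\kappa G\rfloor,\lceil\kappa G\rceil\}$, so that the values at two siblings add up to the value at their parent. This is possible because any rounding of a sum of two reals is a sum of roundings of the two terms. Define $z_0$ by the equation $W_s(z)=2^s+\eta$.

Every node is now balanced for its height, and (2) holds with $s$ equal to the parent's height. The equality in (1) holds for all $i\ge1$, so (2) forces it for $i=0$ too. It remains to show that each non-root node has $z_0\ge\hat z_1$, where $\hat z$ is the vector at its parent.

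If the parent is not crowded, then $z_i\le1$ for all $i\ge1$. Hence $z_0\ge2^s-\sum_{i\ge1}\binom si=1\ge\hat z_1$.

If the parent is crowded, let $\omega_i=(1-\kappa)\binom si+\kappa\binom{s+1}i$, so that $\omega_0=1$. Then
$$\sum_i\omega_iz_i=(1+\kappa)2^s+\eta-\kappa G,\qquad\sum_i\omega_i\mu_i^s=(1+\kappa)2^s .$$
The second identity is the first one at the root, scaled by $2^{s-S}$. Subtracting and using (6), we obtain
$$z_0\ge\mu_0^s-1-0.96^s\cdot2^{s+1}-5s\,B(s+1,\lfloor s/9\rfloor).$$
Here $B(s+1,\lfloor s/9\rfloor)\le8^{s/9}(9/8)^{s+1}\le2\cdot1.42^s$. Since $\mu_0^s\ge1.99^s$ and $s\ge g/2-1$ is large, we get $z_0\ge\mu_0^s/2$. On the other hand, (6) for the parent gives
$$\hat z_1\le2\mu_1^{s+1}+5(s+1)\le4\mu_0^s/\lambda+5(s+1)\le\mu_0^s/2 .$$
So every pair of siblings is a split of its parent, and the tree defines an advice rule for $S$ rounds.

Each leaf is $0$-balanced, meaning $z_0\ge1$ and $z_0+z_1\le2$. It therefore has either one survivor, or two survivors with budget zero. In the latter case, make them disagree in the next round. Continue arbitrarily afterwards.

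For $t\le S$ there is always a survivor, so $P_t=1\le w_t(x)$. For $t>S$ there is never more than one, so $P_t=w_t(x)\le1$. ∎

The initial state is not steep when $b\ge1$. The next lemma supplies an opening that reaches a steep state and gives up exactly $\Delta(n,b)$.

**Lemma 7.** *If $1\le b\le c\log_2n$, then $\ell_d(n,b)\ge F(n,b)-\Delta(n,b)$.*

*Proof.* We describe rounds $t=1,\dots,t_0$. Before round $t$, the budgets of the survivors lie in
$$I_t=\{i:\max(0,b-t+1)\le i\le b\}.$$
Put $\gamma_t=1$ for $t>b$. Then $\gamma_t$ is always the greatest common divisor of the numbers $\binom{q-t}i$ with $i\in I_t$.

Let $N_i=x_i-x_{i+1}$. If $m_i$ experts of budget $i$ vote for choice 1, then
$$W_{q-t}(x'')-W_{q-t}(x')=\sum_{i\in I_t}(N_i-2m_i)\binom{q-t}i .\tag{10}$$
For $m_i=\lfloor N_i/2\rfloor$, this is a multiple $R$ of $\gamma_t$ with $0\le R\le V$. Choose integers $u_i$ with
$$\sum_{i\in I_t}u_i\binom{q-t}i=\gamma_t\lfloor R/(2\gamma_t)\rfloor .$$
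Reduce each $u_i$ with $i\ne b$ modulo $\binom{q-t}b$, compensating in $u_b$. Then $|u_i|\le2V^2$ for all $i$. We use $m_i=\lfloor N_i/2\rfloor+u_i$, which makes (10) equal to $0$ or $\gamma_t$.

Since $|m_i-N_i/2|\le3V^2$, the move is legal if $N_i\ge6V^2$ for all $i\in I_t$. This holds in the first round. After $t$ legal rounds, induction and (3) give
$$\big|x_i-n2^{-t}B(t,b-i)\big|\le3tV^2\le3n^{0.3}\qquad(0\le i\le b).\tag{11}$$
For $i\in I_{t+1}$ it follows that $N_i\ge n2^{-t}\binom t{b-i}-6n^{0.3}\ge n^{0.9}-6n^{0.3}\ge6V^2$. So all $t_0$ moves are legal.

Let $x^*$ be the random state after these rounds. By (11), each $x_i^*$ with $i\le b$ is within a factor $1\pm0.01$ of $n2^{-t_0}B(t_0,b-i)$. Consecutive terms of this profile have ratio at least $(t_0-b)/b\ge2\lambda$, so $x^*$ is steep. Continue from $x^*$ with the rule of Lemma 6. Then $P_\tau=1=\min\{1,w_\tau\}$ for $\tau<t_0$, and
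$$P_\tau=\mathbb E\min\{1,w_{\tau-t_0}(x^*)\}\qquad(\tau\ge t_0).$$

The variable $w_{\tau-t_0}(x^*)$ has mean $w_\tau$ and lies within a factor $1\pm0.01$ of it. For $\tau\ne q$, (4) shows that it stays on one side of $1$. Hence $P_\tau=\min\{1,w_\tau\}$.

Now take $\tau=q$. By Lemma 4(1), identity (2) and our choice in (10), the weight $W_{q-t}$ of the current state has the law of $Y_t$ for $t\le b$. In rounds $b<t\le t_0$, this weight is halved and rounded to an integer. That operation preserves each of the inequalities $W_{q-t}\ge2^{q-t}$ and $W_{q-t}\le2^{q-t}$. So these rounds do not change $\mathbb E\min\{1,W_{q-t}/2^{q-t}\}$, and
$$P_q=\psi_0(Y_0)=\min\{1,w_q\}-2\Delta(n,b).$$
Lemma 2 completes the proof. ∎

For large $b$, independent random advice is enough.

**Lemma 8.** *Let $n\ge2$, $b\ge0$ and $\sigma=1+\sqrt{b/\ln n}$. Then $\ell_d(n,b)\ge D/2-O(\sigma)$ and $F(n,b)\le D/2+O(\sigma)$.*

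*Proof.* Put $\rho_t=\Pr(X_t\le b)$. If every expert votes by an independent fair coin, then $P_t=1-(1-\rho_t)^n$. Let $\varepsilon_t=(1-\rho_t)^n$ for $t\le D$, and $\varepsilon_t=w_t$ for $t>D$. By Lemma 2 and the definition of $F$, it suffices to show that $\sum_t\varepsilon_t=O(\sigma)$.

The function $\varphi(t)=-\ln\rho_t$ is convex, because $\rho_{t+1}/\rho_t=1-\binom tb/(2B(t,b))$ is nonincreasing. Also $\varphi(2b+1)=\ln2$. Let $y=\max\{1,\frac12\ln n\}$, and let $t_1>2b+1$ be the first time with $\varphi(t_1)\ge y$. Hoeffding's inequality gives $\varphi(t)\ge(t-2b)^2/(2t)$ for $t>2b$. Therefore
$$t_1-2b-1\le2y+2\sqrt{by}\le3y\sigma .$$
We split the sum into three ranges.

- For $t\ge t_1$, convexity gives $\varphi(t+1)-\varphi(t)\ge(y-\ln2)/(3y\sigma)\ge0.1/\sigma$. Since $\varepsilon_t\le\min\{w_t,1/w_t\}$, these terms are bounded by two geometric series, each with sum $O(\sigma)$.
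- For $2b+1<t<t_1$, there are at most $3y\sigma$ terms. If $n\ge8$, then $w_t>\sqrt n$, and each term is at most $\exp(-\sqrt n)$. If $n<8$, then $y=1$, and each term is at most $1$.
- For $t\le2b+1$, we have $\varepsilon_t\le2^{1-n}(1-\rho_t)$. The time $T_1$ at which a fixed expert is eliminated has mean and variance $2b+2$. So these terms add up to at most $2^{1-n}\,\mathbb E(2b+2-T_1)_+\le2^{1-n}\sqrt{2b+2}$.

Each range contributes $O(\sigma)$. ∎

## 5 Algorithm and Upper Bound

We show that $F$ satisfies the decomposition inequality of [BP19], with room to spare when the adversary uses more than two choices. The comparison of Bernoulli sums in the proof is the two-variable case of a theorem of Hoeffding [Hoe56].

**Lemma 9.** *Let $x$ be $s$-balanced with $s\ge1$. For any advice and any set $A$ of $a\ge2$ choices,*
$$\frac{a-1}a+\frac1a\sum_{j\in A}F(x^j)\le F(x)-\Big(\frac12-\frac1a\Big)^2\sum_e\Pr(X_{s-1}=r_e).$$

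*Proof.* Put $p=1/a$. Let $\zeta$ and $\xi$ be Bernoulli variables with means $p$ and $1-p$, independent of each other and of $X_{s-1}$. By Lemma 3, on every state,
$$F\le(1-2p)F_{s-1}+2pF_s=\frac{s-1}2+p-1+\sum_e\mathbb E(r_e+1-X_{s-1}-\zeta)_+ .$$
Apply this to $x^j$, with $j$ uniform in $A$. Each expert errs with probability at least $1-p$, and an expert whose budget falls to $-1$ contributes zero to the sum. So the left side of the lemma is at most
$$\frac{s+1}2-1+\sum_e\mathbb E(r_e+1-X_{s-1}-\zeta-\xi)_+ .$$

Replacing $\zeta+\xi$ by an independent copy of $X_2$ turns this expression into $F_{s+1}(x)=F(x)$. The replacement moves probability $\frac14-p(1-p)=(\frac12-p)^2$ from the value $1$ to each of the values $0$ and $2$. For an integer $u$, the second difference $u_+-2(u-1)_++(u-2)_+$ is $1$ if $u=1$ and $0$ otherwise. The replacement therefore adds exactly $(\frac12-p)^2\sum_e\Pr(X_{s-1}=r_e)$. ∎

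> **Forecasting Algorithm**
>
> *Input:* the current state $x$ and the advice of the experts.
>
> *Output:* a probability vector over the $d$ choices.
>
> 1. Compute $F(x)$, and $F(x^j)$ for each feasible choice $j$, using Lemma 3.
> 2. Give each feasible choice $j$ probability $\big(1+F(x^j)-F(x)\big)_+$.
> 3. Distribute the remaining probability arbitrarily.

A state with at most $n$ survivors and budgets at most $b$ is $s$-balanced for some $s=O(b+\log n)$. Each evaluation of $F$ thus takes time polynomial in $b$ and $\log n$.

*Proof of Theorem 2.* Let $A$ be the set of choices that receive positive probability in step 2. If $|A|\le1$, the total probability assigned is at most $1$, by monotonicity of $F$. If $|A|\ge2$, then $x\ne(1,0,0,\dots)$, since that state has only one feasible choice. Lemma 9 then gives $\sum_{j\in A}(1+F(x^j)-F(x))\le1$. So the algorithm is well defined.

When $j$ is correct, the algorithm loses at most $F(x)-F(x^j)$. These losses telescope, and $F\ge0$ at the final state. ∎

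*Proof of Theorem 3.* Lemmas 2 and 6 give $\ell_d(x)\ge F(x)$. Theorem 2 gives the reverse inequality. ∎

*Proof of Theorem 1.* For $b=0$, the initial state is steep and $\Delta=0$, so Theorem 3 applies. Let $b\ge1$. In view of Lemmas 4 and 7, only the upper bound remains.

We show by downward induction on $t\le b$ that every state $x$ reached in $t$ rounds satisfies
$$\ell_d(x)\le f_t(x):=F(x)-\Delta_t\big(W_{q-t}(x)\big).$$
The right side is defined by Lemma 4(1). The case $t=b$ is Theorem 2. For $t<b$, apply Lemma 1 and consider a maximizing set of size $a$.

Suppose $a=2$, so that the two successors form a split $x',x''$. The function $f_t$ is obtained from the sum defining $F$ by replacing the term $\min\{1,w_{q-t}\}$ with $\psi_t(W_{q-t})$. Use (2), together with Lemma 4(2) for this term and the concavity of $\min\{1,\cdot\}$ for the others. Since $\min\{1,w_0(x)\}=1$, we get
$$\ell_d(x)\le\tfrac12+\tfrac12\big(f_{t+1}(x')+f_{t+1}(x'')\big)\le f_t(x).$$

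Suppose $a\ge3$. All $n$ experts still survive, so $x$ is $s$-balanced for some $s\ge\lfloor\log_2n\rfloor\ge2b+1$. The probabilities $\Pr(X_{s-1}=i)$ increase for $0\le i\le b$. Hence
$$\sum_e\Pr(X_{s-1}=r_e)\ge\frac{w_{s-1}(x)}{b+1}\ge\frac1{b+1}.$$
Theorem 2, Lemma 9 and Lemma 4(3) now give
$$\ell_d(x)\le F(x)-\frac1{36(b+1)}\le F(x)-\frac1n\le f_t(x).$$
This completes the induction. The case $t=0$ is the required bound. ∎

*Proof of Theorem 4.* Theorem 2 and Lemma 8 give the second estimate, as well as $0\le F(n,b)-\ell_d(n,b)=O(\sigma)$. If $b>c\log_2n$, then $\sigma=O(\sqrt{b/\ln n})$. Otherwise Theorem 1 applies. The difference is then $0$ for $b=0$, and at most $1/n\le\sqrt{b/\ln n}$ for $b\ge1$. ∎

**Remark.** The correction term cannot be dropped. Take $b=1$ and $n=(2^{p-1}-1)/p$ for a large prime $p$. Then $q=p-1$, $Y_0=2^q-1$ and $\gamma_1=q-1$. This gives $\Delta(n,1)=(q-2)/2^{q+2}\sim1/(4n)$, so the bound $1/n$ in Theorem 1 has the right order.
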